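# Tight Last-Iterate Convergence of Reward-Transformed Monte Carlo CFR⁺ on Arbitrary Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-transformed Monte Carlo CFR⁺ runs regret matching plus (RM⁺) on sampled counterfactual values that are regularized toward an anchor. Its last iterate is known to approach the regularized fixed point at mean-square rate $T^{-1/2}$ in $2\times2$ games, assuming a strong anchor, an interior fixed point and a variance floor. We prove this rate for every two-player zero-sum game with perfect recall, under external or outcome sampling, with none of the three assumptions. On matrix games the update is the existing one. On trees we cover the existing update for strong anchors, and every anchor strength once the penalty is included in the payoffs. The bound holds at every horizon if the fixed point has no sample-by-sample ties, or if the initial regret norms exceed a constant. Otherwise it holds up to a summable remainder. We prove a matching lower bound in every instance where sampling noise affects an optimal action. Under strict complementarity, the windowed average converges at the faster rate $1/T$.

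## 1 Introduction

Large zero-sum extensive-form games are commonly solved by counterfactual regret minimization (CFR) (Zinkevich et al., 2007), with RM⁺ as the local learner (Tammelin, 2014) and with sampled traversals (MCCFR) (Lanctot et al., 2009). This combination needs no step size. Its classical guarantee concerns the average strategy and gives no control over the strategy currently being played.

Anonymous (2026) studies the current strategy of RT-MCCFR⁺, which mixes each local strategy with the uniform one and pulls it toward an anchor with strength $\mu$. Theorem 4.1 of that paper proves $\mathbb E\|x^T-x^\star\|^2=O(T^{-1/2})$ at a fixed anchor. It requires a $2\times2$ game, an interior fixed point, a lower bound on the sampling variance, and an anchor that dominates the payoff coupling. Its matching-pennies instance has $\mu\ge20$, whereas the experiments use $\mu=1$ on trees. The paper names the extension to trees and to three or more actions as its main open theoretical direction.

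We give that extension and remove the three assumptions. The main obstacle is that RM⁺ chooses its own step size at each information set, namely the inverse of the regret norm. Where noise persists, this norm grows like $\sqrt t$. A tree can also contain decisions whose noise vanishes at the fixed point, such as calling with an unbeatable hand. There the norm may grow more slowly or stay bounded. The dynamics then have several coupled time scales, in a random order. We control them with a potential that has one term for every subset of information sets, weighted by the ratio of the remaining time to that subset's time scale.

Our contributions are:

1. A $T^{-1/2}$ last-iterate bound on arbitrary trees, with any number of actions, boundary fixed points and degenerate noise (Theorem 4.1).
2. A matching lower bound on each instance in which an optimal action has noisy regret (Theorem 5.1).
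3. A $1/T$ bound for the windowed average, which is the policy that RT-MCCFR⁺ reports (Theorem 5.2).
4. A tree on which the original transformation has three fixed points at $\mu=1$ (Proposition 5.3). This is why we modify the transformation for weak anchors on trees.

## 2 Related Work

**Regret matching.** Meng et al. (2025) prove asymptotic last-iterate convergence of CFR⁺ on perturbed regularized trees with exact feedback. We follow them in weighting information sets by their equilibrium reach. They handle the boundary with a linear correction to the potential, while our sampled setting uses a quadratic one. Monotonicity of the RM⁺ regret norm is known; see Anagnostides et al. (2025).

**Last-iterate convergence.** Cai et al. (2025) show numerically that unregularized RM⁺ can fail to converge, and prove convergence of smoothed variants. Our basic potential is the Cauchy–Schwarz deficit used by Nguyen et al. (2026) and Li & Huang (2026) for predictive variants with exact feedback. It also realizes the idea of Anonymous (2026) of weighting each error by its own regret norm.

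**Regularization under sampling.** Transferring a player's penalty to the opponent goes back to Perolat et al. (2021). The form we use is the bidilated regularizer of Liu et al. (2025). They prove an $\tilde O(T^{-1/2})$ *best-iterate* bound for a sampled mirror-descent method whose step sizes depend on the horizon and the depth. Masaka et al. (2025) study perturbed follow-the-regularized-leader under sampling. Gradient methods with steps of order $1/t$ attain the rate $1/T$ on strongly convex problems (Nemirovski et al., 2009), so our lower bound is a statement about RM⁺ and not about all algorithms. Theorem 5.2 is an RM⁺ counterpart of the averaging effect of Polyak & Juditsky (1992).

## 3 Preliminaries

**Extensive-form games.** The game is finite, two-player and zero-sum, with perfect recall and positive chance probabilities. Player $i$ has terminal payoffs $u_i(z)$ and information sets $\mathcal I_i$, and $\mathcal I=\mathcal I_1\cup\mathcal I_2$. Each action set $A_I$ has at least two elements.

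For a behavioral profile $x$, the reach probability $\pi^x$ factors into the player's part $\pi_i^x$ and the part $\pi^x_{-i}$ of the opponent and chance. For $I\in\mathcal I_i$, let $\pi_i^x(I)$ be the common own reach of its histories and let $\pi^x_{-i}(I)=\sum_{h\in I}\pi^x_{-i}(h)$. The counterfactual value is
$$v_I(a)=\sum_{h\in I}\pi^x_{-i}(h)\sum_z\pi^x(ha,z)\,u_i(z).$$
Unmarked norms are Euclidean.

**Sampling.** External sampling (ES) draws the actions of the opponent and chance, and explores all actions of the traverser. Outcome sampling (OS) draws one trajectory, with the traverser following a fixed mixture of $x_I$ and the uniform distribution. The estimate $\hat u_I$ keeps the terms of $v_I$ whose terminal history was sampled and divides each by its sampling probability, so it is unbiased. The set $I$ is visited with probability $p_I=s_I\pi^x_{-i}(I)$. Here $s_I=1$ under ES, and under OS $s_I$ is the traverser's own sampling reach of $I$.

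**Sampled regret matching.** Fix $\gamma\in(0,1)$. Each set stores $\theta_I\ge0$, forms $q_I=\theta_I/\|\theta_I\|_1$ (uniform if $\theta_I=0$), and executes
$$x_I=(1-\gamma)q_I+\gamma\mathbf 1/|A_I|.$$
Let $\mathcal X_\gamma$ be the set of such profiles. Given a feedback vector $\tilde u_I$, the update is
$$g_I=\tilde u_I-\langle\tilde u_I,q_I\rangle\mathbf 1,\qquad \theta_I\leftarrow[\theta_I+g_I]_+ .\tag{1}$$
A round consists of one fresh traversal per player. Updates may be simultaneous or alternating. In the latter case player 2 samples after player 1 has updated.

## 4 Method

**Reward transformation.** Fix $\mu>0$ and any anchor profile $r$. The *local rule* of Anonymous (2026) is
$$\tilde u_I=\hat u_I-\mu\,\mathbb 1\{I\text{ visited}\}\,(x_I-r_I).\tag{2}$$
For the *propagated rule*, a player who acts at $I$ pays the opponent $\psi_I(x)=\frac\mu2\|x_I-r_I\|^2$. This gives the zero-sum payoffs
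$$u_i^x(z)=u_i(z)-\sum_{I\in\mathcal I_i\text{ before }z}\psi_I(x)+\sum_{I\in\mathcal I_{-i}\text{ before }z}\psi_I(x).$$
With $\hat u^x_I$ the usual estimate computed from these payoffs, set
$$\tilde u_I=\hat u^x_I-\frac{\mu}{s_I}\,\mathbb 1\{I\text{ visited}\}\,(x_I-r_I).\tag{3}$$
This costs one penalty evaluation per visited node. On a matrix game under ES the penalties shift all actions equally, so (2) and (3) generate the same iterates.

**Regimes.** The results hold under either sampler in each of three regimes.

- **(R1)** The propagated rule, on any game, with any $\mu>0$.
- **(R2)** The local rule, on any matrix game, with any $\mu>0$.
- **(R3)** The local rule, on any game, with $\mu>\mu_0$ for the threshold in Lemma A.2.

The initial vectors $\theta_I^0$ are arbitrary nonzero nonnegative vectors, however small. In (R2) they may also be zero. We use neither the optional dither nor the numerical fallback threshold of Anonymous (2026).

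**Fixed point.** Let $F_I(x)$ be the mean of $\tilde u_I$ at $x$. A *fixed point* is an $x^\star\in\mathcal X_\gamma$ with $\langle F_I(x^\star),y_I-x_I^\star\rangle\le0$ for all $I$ and all $y\in\mathcal X_\gamma$. Write $q^\star$ for its base profile and $g^\star_I(\omega)$ for the increment in (1) at $x^\star$ under the sample $\omega$.

Call $I$ *noisy* if some $g_I^\star(\omega)$ has a positive coordinate, and *quiet* otherwise. A quiet set is *strict* if $q_I^\star$ is a pure action and every other action has negative increment in every sample that visits $I$. The remaining quiet sets are *tied*. At a tied set, $q_I^\star$ is a best response to every individual sample, and some visiting sample has two best actions.

**Convergence of the last iterate.**

**Theorem 4.1 (Last-iterate convergence on game trees).** *In each of (R1)–(R3) the fixed point exists and is unique. There are $K<\infty$ and $\beta_T\ge0$ such that*
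$$\mathbb E\|x^T-x^\star\|^2\le KT^{-1/2}+\beta_T\quad\text{for all }T\ge1,\qquad\sum_T\beta_T\le K.\tag{4}$$
*One can take $\beta_T=0$ for all $T$ in either of the following cases.*

*(a) No information set is tied. Then also $\|x^T-x^\star\|^2=O(T^{-1/2}\log T)$ almost surely.*

*(b) Every quiet set has $\|\theta^0_I\|\ge\lambda$. The constant $\lambda$ depends on the game, rule, sampler, $\gamma$ and $\mu$, but not on the anchor or the horizon.*

By (b), the initialization $\theta_I^0=\lambda\mathbf 1$ gives the bound $KT^{-1/2}$ in every game and for every $\mu>0$ under the propagated rule.

Case (a) covers the dither-free setting of Anonymous (2026), because an interior fixed point and a variance floor make both players noisy. It also covers almost every matrix game under ES. Indeed, a tie at a mixed $q_I^\star$ forces two rows or two columns to differ by a constant. A tie at a pure $q_I^\star$ forces a difference of two payoffs to take one of finitely many values determined by $(\gamma,\mu,r)$.

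## 5 The Noise Floor and the Windowed Anchor

**What sets the noise floor.** Call an action $a$ *optimal* at $I$ if $\mathbb E g^\star_{I,a}=0$, with the sample drawn at $x^\star$. Every action in the support of $q_I^\star$ is optimal.

**Theorem 5.1 (Matching lower bound).** *In any of (R1)–(R3), suppose that some optimal action has $g^\star_{I,a}(\omega)\neq0$ for some $\omega$. Then there is $c>0$ with $\mathbb E\|x^T-x^\star\|^2\ge cT^{-1/2}$ for all large $T$.*

**Windowed anchor.** Let $\bar x_I^T$ be the average of $x_I^t$ over a window $s\le t<T$ whose length is at least a fixed fraction of $T$. The average may run over all rounds. It may also run only over the rounds that visit $I$, as in RT-MCCFR⁺, with an arbitrary strategy reported if there are none.

**Theorem 5.2 (Window average).** *In any of (R1)–(R3), suppose strict complementarity: at every $I$, each optimal action is in the support of $q_I^\star$. Then $\mathbb E\|\bar x^T-x^\star\|^2=O(1/T)$.*

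When both theorems apply, averaging doubles the convergence exponent. This agrees with the experimental finding of Anonymous (2026) that the window supplies most of the improvement in the reported policy.

**Why the penalty is propagated.** For the local rule on trees, Theorem 4.1 needs some restriction on $\mu$.

**Proposition 5.3.** *There is a game with two information sets on which the local rule, under ES with $\mu=1$, $\gamma=0.01$ and the uniform anchor, has at least three fixed points.*

## 6 Conclusion

Sampled RM⁺ converges in the last iterate on regularized game trees. Its mean-square exponent is $1/2$ whenever noise affects an optimal action, with the qualification about ties in Theorem 4.1.

Several limits remain. As in the theorem we improve, $\gamma$ and the anchor are fixed, so the target is the regularized fixed point and the outer refresh schedule is not analyzed. Our constants are not optimized and can be very large on big trees. We do not cover an exactly zero initialization on general trees, and we do not know whether $\beta_T$ is needed outside cases (a) and (b).

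## A Proof of Theorem 4.1

### A.1 Setting and assumptions

We regard all quantities as functions of the base profile $q$. A traversal is determined by a sample $\omega$ from a finite set. Under ES this is a choice of action at every opponent and chance node, and under OS it is a terminal history. The proof uses only the following properties, which Lemma A.2 verifies.

**(A-samp)** The law $p_q(\omega)$ and the vectors $\tilde u_I(q,\omega)$ are twice continuously differentiable in $q$, and $p_q(\omega)\ge p_0>0$. Whether $I$ is visited depends only on $\omega$. Some $\omega$ visits $I$, and $\tilde u_I=0$ when $I$ is not visited.

**(A-mint)** There are a fixed point $q^\star$, weights $w_I\in(0,1]$ and $m>0$ such that
$$\sum_Iw_I\langle F_I(q),q_I^\star-q_I\rangle\ge m\|q-q^\star\|^2\quad\text{for all }q.$$

**(A-init)** There is $\nu>0$ such that every $\|\theta_I^t\|$ lies in $\{0\}\cup[\nu,\infty)$.

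### A.2 Notation

Write $e^t=q^t-q^\star$ and $N_I^t=\|\theta_I^t\|$. For $S\subseteq\mathcal I$, the subscript $S$ restricts a vector to the sets in $S$. Let $G\ge1$ bound $\|g_I\|$. Let $\mathbb E_t$ denote expectation given the history $\mathcal F_t$ before round $t$.

Let $q^{t,I}$ be the profile at which $I$ receives its round-$t$ feedback. It equals $q^t$, except for player 2 under alternation, where it is $(q_1^{t+1},q_2^t)$. Put
$$D_t=\max_I\|q^{t,I}-q^t\|,\qquad \bar e_t=\|e^t\|+D_t\le2\|e^t\|+\|e^{t+1}\|.$$

Positive constants $c,C$ do not depend on $t$ or $T$ and may change between occurrences. A constant is *structural* if it depends only on the dimensions, $m$, $p_0$, and bounds on $\tilde u$, $p_q$ and their first derivatives. With $\omega$ the realized sample, (A-samp) gives
$$g_I^t=g_I^\star(\omega)+\delta_I^t,\qquad\|\delta^t_I\|\le C\bar e_t,\tag{5}$$
with structural $C$. The basic potential is
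$$\Psi_I=\|q_I^\star\|N_I-\langle q_I^\star,\theta_I\rangle,\qquad\Psi=\sum_Iw_I\Psi_I.$$
For a horizon $T$, set $t_0=\lceil T/4\rceil$ and $t_1=\lceil T/2\rceil$. We take $T$ large throughout, since finitely many horizons can be absorbed into $K$.

### A.3 Five lemmas

**Lemma A.1 (One RM⁺ step).** *Drop the index $I$, mark updated quantities by a prime, and put $d=\theta'-\theta$. With constants depending only on $|A_I|$,*
$$\|[g]_+\|^2\le\|d\|^2\le N'^2-N^2=2\langle d,g\rangle-\|d\|^2\le\|g\|^2,\tag{6}$$
$$N'\|q'-q\|\le C\|d\|,\tag{7}$$
$$cN\|e\|^2\le\Psi\le CN\|e\|^2,\tag{8}$$
$$\Psi'-\Psi\le-\langle\tilde u,q^\star-q\rangle+\|q^\star\|(N'-N).\tag{9}$$

*Proof.* We have $\langle\theta,g\rangle=0$ and $\langle\theta',d-g\rangle=0$. Hence $\langle\theta,d\rangle=\langle d,g\rangle-\|d\|^2$, which gives the equality in (6). Each $d_a=\max(g_a,-\theta_a)$ lies between $0$ and $g_a$, and equals $g_a$ when $g_a\ge0$. This gives the inequalities.

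For (7), use $\|\theta'\|_1(q'-q)=d-\langle\mathbf 1,d\rangle q$. For (8), write
$$\Psi=\tfrac12\|q^\star\|N\,\big\|q/\|q\|-q^\star/\|q^\star\|\big\|^2$$
and note that $q\mapsto q/\|q\|$ is bi-Lipschitz on the simplex. Finally, (9) follows from $d\ge g$ and $\langle q^\star,g\rangle=\langle\tilde u,q^\star-q\rangle$. ∎

Thus $N_I^t$ is nondecreasing and $N_I^T\le C\sqrt T$. For $N>0$, (6) and (7) give $\|q'-q\|^2\le C\log(N'/N)$. Under (A-init), summing gives
$$\sum_{k<t}\|q_I^{k+1}-q_I^k\|^2\le C\big(1+\log(1+N_I^t/\nu)\big),\qquad\sum_{t<T}D_t^2\le C\log T.\tag{10}$$

**Lemma A.2 (The three regimes).** *Each of (R1)–(R3) satisfies §A.1, with structural constants uniform in the anchor. The fixed point is unique. In (R3) one can take $\mu_0=L_Q/p_0$, where $L_Q$ is the Lipschitz constant of $x\mapsto(v_I/p_I)_I$ on $\mathcal X_\gamma$.*

*Proof.* Sampling probabilities are polynomials in $q$, bounded below because $\gamma>0$. The feedback vectors are rational in $(q,r)$ with denominators bounded below. This gives (A-samp), uniformly in $r$.

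For nonzero starts, (A-init) follows from (6). In (R2), the increment of a player with $\theta_I=0$ depends only on $\omega$, so its first positive norm belongs to a finite set.

A fixed point exists by Brouwer's theorem applied to $x\mapsto\operatorname{proj}_{\mathcal X_\gamma}(x+F(x))$. At any fixed point the left side of (A-mint) is nonpositive, so (A-mint) implies uniqueness. Since $x-x^\star=(1-\gamma)(q-q^\star)$, it suffices to prove (A-mint) in the variable $x$.

*(R1).* Let $\mathcal L_i(x)=\sum_z\pi^x(z)u_i^x(z)$, so that $\mathcal L_1+\mathcal L_2=0$. Let $v_I^x$ be the counterfactual value for the payoffs $u^x$. Then $F_I(x)=v_I^x-\mu\pi^x_{-i}(I)(x_I-r_I)$.

Take $y=(y_i,x_{-i})$ and hold the payoffs $u_i^x$ fixed. Switch player $i$'s sets from $x$ to $y$ one at a time, ancestors first. The switch at $I$ changes the expected payoff by $\pi_i^y(I)\langle v_I^x,y_I-x_I\rangle$. Replacing $u_i^x$ by $u_i^y$ then subtracts $\sum_{I\in\mathcal I_i}\pi_i^y(I)\pi^x_{-i}(I)(\psi_I(y)-\psi_I(x))$. Expanding the quadratic $\psi_I$ gives
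$$\mathcal L_i(y)-\mathcal L_i(x)=\sum_{I\in\mathcal I_i}\pi_i^y(I)\Big[\langle F_I(x),y_I-x_I\rangle-\tfrac\mu2\pi^x_{-i}(I)\|y_I-x_I\|^2\Big].\tag{11}$$

Taking $x=x^\star$ shows that $x^\star$ is a Nash equilibrium of $\mathcal L$ on $\mathcal X_\gamma$. For general $x$, take $y_i=x_i^\star$ and sum (11) over both players. The left side becomes
$$-\mathcal L_2(x_1^\star,x_2)-\mathcal L_1(x_1,x_2^\star)\ge-\mathcal L_2(x^\star)-\mathcal L_1(x^\star)=0.$$
All reaches are bounded below, so (A-mint) holds with $w_I=\pi_i^{x^\star}(I)$.

*(R2).* The bilinear terms cancel, giving $\langle F(x)-F(x^\star),x^\star-x\rangle=\mu\|x-x^\star\|^2$. Add $\langle F(x^\star),x^\star-x\rangle\ge0$.

*(R3).* With $Q_I=v_I/p_I$ we have $F_I=p_I\,(Q_I-\mu(x_I-r_I))$ and $p_I\in[p_0,1]$. The fixed-point inequality at each $I$ gives
$$\langle F_I(x),x_I^\star-x_I\rangle\ge p_I(x)\big(\mu\|x_I-x_I^\star\|^2-\|Q_I(x)-Q_I(x^\star)\|\,\|x_I-x_I^\star\|\big).$$
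The sum over $I$ is at least $(\mu p_0-L_Q)\|x-x^\star\|^2$. ∎

The next lemma replaces the variance floor. It first bounds the total error, and then uses only the noise at the fixed point.

**Lemma A.3 (Total error and norm growth).** *With probability at least $1-CT^{-2}$, the following hold. For all $0\le s\le t\le T$,*
$$\Psi^t+\frac m2\sum_{k=s}^{t-1}\|e^k\|^2\le\Psi^s+\sum_I(N_I^t-N_I^s)+C\log T.\tag{12}$$
*Moreover $\sum_{t<T}\bar e_t^2\le C\sqrt T$, and for a constant $c_1>0$ the event*
$$\mathcal N_T=\{N_I^{t_0}\ge c_1\sqrt T\text{ for every noisy }I\}\in\mathcal F_{t_0}$$
*occurs.*

*Proof.* Put $\xi_k=\sum_Iw_I\langle F_I(q^{k,I})-\tilde u_I^k,q_I^\star-q_I^k\rangle$. By (9), (A-mint) and the Lipschitz continuity of $F$,
$$\Psi^{k+1}-\Psi^k\le-m\|e^k\|^2+CD_k\|e^k\|+\xi_k+\sum_I(N_I^{k+1}-N_I^k).$$
The second term on the right is at most $\frac m4\|e^k\|^2+CD_k^2$.

Each player's part of $\xi_k$ is centered given the past before that player's draw, and is bounded by $C\|e^k\|$. By Hoeffding's lemma, $\mathbb E_k\exp\big(c(\xi_k-\frac m4\|e^k\|^2)\big)\le1$ for a small constant $c$. Markov's inequality and a union bound over $(s,t)$ give
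$$\sum_{k=s}^{t-1}\xi_k\le\frac m4\sum_{k=s}^{t-1}\|e^k\|^2+\frac4c\log T$$
for all pairs, with probability at least $1-T^{-2}$. Together with (10) this proves (12). Taking $s=0$ and $t=T$ bounds the total error.

If $I$ is noisy, some sample has $[g_I^\star(\omega)]_+\ne0$, and that sample always has probability at least $p_0$. The mean of $\|[g_I^t]_+\|^2$ given the past before the draw is therefore at least $c-C\bar e_t^2$. By (6) and Azuma's inequality,
$$(N_I^{t_0})^2\ge ct_0-C\sqrt T-C\sqrt{T\log T},$$
outside a further event of probability $T^{-2}$. ∎

Quiet sets need a corrected potential. Given $\lambda\ge1$, call a quiet set *warm* if $N_I\ge\lambda$ and *cold* otherwise. Define
$$\Phi_I=w_I\Psi_I+\begin{cases}0&I\text{ noisy},\\ \kappa X_I&I\text{ warm},\\ \|e_I\|^2&I\text{ cold},\end{cases}\qquad X_I=\frac1{N_I^2}\sum_{a:\,q^\star_{I,a}=0}\theta_{I,a}^2,$$
and $\Phi_S=\sum_{I\in S}\Phi_I$. The activity of the cold sets is
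$$B_t=\sum_{I\text{ cold at }t}\Big(N_I^{t+1}-N_I^t+\|q_I^{t+1}-q_I^t\|^2+\mathbb 1\{I\text{ warm at }t+1\}\Big).$$
A warm set stays warm, and a cold set has norm at most $\lambda+G$ after its update. So (10) gives, on every path,
$$\sum_{t\ge0}B_t\le C.\tag{13}$$

**Lemma A.4 (Drift of every subset).** *There are structural constants $\kappa,\lambda_0,C_1$ with the following property. Let $\lambda\ge\lambda_0$, and suppose that every noisy set has $N_I^t\ge R\ge1$. Then for every $S\subseteq\mathcal I$,*
$$\mathbb E_t\Phi_S^{t+1}\le\Phi_S^t-\frac m4\|e_S^t\|^2+C_1\Big(\|e^t_{S^c}\|^2+\frac1R+\mathbb E_tB_t\Big).\tag{14}$$

*Proof.* We drop the time index. All constants in this proof are structural.

*Step 1 (one warm set).* Fix a warm set and drop $I$. Since $g^\star(\omega)\le0$ and $\langle g^\star(\omega),q^\star\rangle=0$, every $g^\star(\omega)$ vanishes on the support of $q^\star$. Put
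$$c_a=\max_\omega|g_a^\star(\omega)|,\qquad y_a=\min(\theta_a,c_a),\qquad\zeta=y/\|\theta\|_1.$$
Then $0\le\zeta\le q$, and $\zeta$ vanishes on the support of $q^\star$. Hence $\|\zeta\|\le\|e_I\|$.

If $\theta_a\le c_a$, then $-d_a\le y_a$. Otherwise $-d_a\le y_a+|\delta_a|$ and $|g_a^\star|\le y_a$. In both cases $d_a\le|\delta_a|$. Therefore
$$|d_a|\le y_a+|\delta_a|,\qquad\langle d,g^\star\rangle\le-\langle y,g^\star\rangle+\|y\|\|\delta\|.\tag{15}$$
By (6),
$$N'-N\le\frac{N'^2-N^2}{2N}\le\frac{\langle d,g^\star\rangle}N+\frac{\|\delta\|^2}{2N}.$$
Also $\|q^\star\|y/N=(\|q^\star\|/\|q\|)\zeta$, and this ratio of norms is $1+O(\|e_I\|)$. With (5) and (15) we obtain
$$\|q^\star\|(N'-N)\le-\langle\zeta,g\rangle+C\|\zeta\|\bar e+C\bar e^2/\lambda.$$

Define $\tilde q=(1+\|\zeta\|_1)q-\zeta$. It lies in the simplex, within $C\|\zeta\|$ of $q$, and $\langle q^\star+\zeta,g\rangle=\langle\tilde u,q^\star-\tilde q\rangle$. So (9) becomes
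$$\Psi_I'-\Psi_I\le-\langle\tilde u_I,q_I^\star-\tilde q_I\rangle+C\|\zeta_I\|\bar e+C\bar e^2/\lambda.\tag{16}$$
For noisy and cold sets put $\zeta_I=0$ and $\tilde q_I=q_I$. By (9), inequality (16) holds for them with an added term $G^2/(2R)$ or $B$, respectively.

*Step 2 (alternation).* Put $\Gamma=\|e_{S^c}\|^2+\|e_S\|^2/\lambda+1/R+B$. Player 1 receives feedback at $q^t$, so its sets have $\|\delta_I\|\le C\|e\|$. By (7) and (15), its warm sets move by at most $C(\|\zeta_I\|+\|e\|/\lambda)$. Its noisy sets move by at most $C/R$, and the squared moves of its cold sets are counted in $B$. Using $\|\zeta_I\|\le\|e_I\|$,
$$D^2\le C(\|\zeta_S\|^2+\Gamma),\qquad\bar e^2/\lambda\le C\Gamma.\tag{17}$$

*Step 3 (summing over $S$).* Let $q^S$ equal $\tilde q$ on $S$ and $q^\star$ elsewhere. Then
$$\|q^{t,I}-q^S\|\le D+\|e_{S^c}\|+C\|\zeta_S\|,\qquad\|q^S-q^\star\|^2\ge\|e_S\|^2-C\|\zeta_S\|\|e_S\|.$$
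Apply (A-mint) at $q^S$, where the terms outside $S$ vanish. Since $\|q_I^\star-\tilde q_I\|\le C\|e_I\|$, we get
$$\sum_{I\in S}w_I\langle F_I(q^{t,I}),q_I^\star-\tilde q_I\rangle\ge m\|e_S\|^2-C\|e_S\|\big(D+\|e_{S^c}\|+\|\zeta_S\|\big).$$
The profile $\tilde q$ is $\mathcal F_t$-measurable, and $\mathbb E_t\tilde u_I=\mathbb E_tF_I(q^{t,I})$. So (16), (17) and Young's inequality give
$$\mathbb E_t\sum_{I\in S}w_I(\Psi_I'-\Psi_I)\le-\frac{3m}4\|e_S\|^2+C_2\|\zeta_S\|^2+C\,\mathbb E_t\Gamma.\tag{18}$$

*Step 4 (the corrections).* At a warm set $\theta_a'\le[\theta_a+g_a^\star]_++|\delta_a|$, so
$$\theta_a'^2\le[\theta_a+g_a^\star]_+^2+2\theta_a|\delta_a|+\delta_a^2.$$
The first term never exceeds $\theta_a^2$. With conditional probability at least $p_0$ it equals $(\theta_a-y_a)^2\le\theta_a^2-y_a^2$. Off the support of $q_I^\star$ we have $\theta_a/N\le C\|e_I\|$. Since $N'\ge N\ge\lambda$ and $y_a/N\ge\zeta_a$, it follows from (17) that
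$$\mathbb E_tX_I'-X_I\le-p_0\|\zeta_I\|^2+C\,\mathbb E_t\Gamma.$$
Choose $\kappa=C_2/p_0$, which cancels the $\zeta$ term of (18).

At a cold set, $\|e_I'\|^2-\|e_I\|^2\le\frac m4\|e_I\|^2+CB$. Turning warm adds at most $\kappa$ to $\Phi_I$, because $X_I\le1$, and this event is counted in $B$. Altogether,
$$\mathbb E_t\Phi_S'-\Phi_S\le-\frac m2\|e_S\|^2+C_1\mathbb E_t\Gamma.$$
Taking $\lambda_0=\max(1,4C_1/m)$ proves (14). ∎

**Lemma A.5 (Strict sets stop moving).** *Suppose no set is tied. With probability at least $1-CT^{-2}$, no quiet regret vector changes between times $t_1$ and $T$, and $\|e^T\|^2\le CT^{-1/2}\log T$.*

*Proof.* Work on the event of Lemma A.3. For a strict set, let $a^\star$ be the action of $q_I^\star$. By continuity there are $\varepsilon_0\in(0,\frac12)$ and $c_0>0$ such that $g_{I,a}(q,\omega)\le-c_0$ whenever $I$ is strict, $a\ne a^\star$, $\omega$ visits $I$ and $\|q-q^\star\|\le\varepsilon_0$. Call round $t$ *calm* if $\bar e_t\le\varepsilon_0$. At most $C\sqrt T$ rounds before $T$ are not calm.

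Consider $Y_I=\sum_{a\ne a^\star}\lceil\theta_{I,a}/c_0\rceil$. A calm round does not increase it, and any other round increases it by at most $C$. In a calm round $q_I$ is not uniform, so $\theta_I\ne0$. If such a round visits $I$ and $q_I\ne q_I^\star$, then $Y_I$ falls by at least one. Hence at most $C\sqrt T$ rounds visit $I$ while $q_I\ne q_I^\star$.

Each round visits $I$ with conditional probability at least $p_0$. By Azuma's inequality, outside an event of probability $T^{-2}$, at most $C\sqrt{T\log T}$ rounds have $q_I\ne q_I^\star$.

For any sufficiently large constant $C_3$, at most $T/8$ rounds have $\|e^t\|^2>C_3/\sqrt T$. So there is $\tau\in[t_0,t_1]$ at which $\|e^\tau\|^2\le C_3/\sqrt T$ and every strict set plays $q_I^\star$.

We now argue by induction on $t\in[\tau,T]$. Suppose the strict regret vectors are constant on $[\tau,t]$. Let $s\in[\tau,t]$ be the last time with $\|e^s\|^2\le C_3/\sqrt T$. Then $\Psi^s\le C$ by (8). Only noisy norms grow, and on $\mathcal N_T$ their total growth per round is at most $C_4/\sqrt T$, where $C_4=|\mathcal I|G^2/(2c_1)$. Choose $C_3\ge2C_4/m$. Then (12) gives $\Psi^t\le C\log T$.

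Only noisy sets have nonzero error, so (8) gives $\|e^t\|^2\le CT^{-1/2}\log T$. Player 1's strict sets therefore have $g_{a^\star}=0$ and $g_a\le0$ in round $t$, and do not change. Consequently $D_t\le C/\sqrt T$, and the same reasoning applies to player 2. This completes the induction. ∎

### A.4 Proof of Theorem 4.1

Existence and uniqueness were shown in Lemma A.2. We combine the inequalities (14) across time scales, working on $\mathcal N_T$ with $R=c_1\sqrt T$ and $t_1\le t\le T$.

**Step 1 (time scales).** Put $M_I=\max(N_I,\lambda)$, and $M_S=\max_{I\in S}M_I$ for nonempty $S$. Each $M_S$ is nondecreasing, and its square grows by at most $G^2$ per round. By (8) and $X_I\le C\|e_I\|^2$,
$$cM_I\|e_I\|^2\le\Phi_I\le C_5M_I\|e_I\|^2.\tag{19}$$
Here $c$ may depend on $\lambda$, but $C_5$ is structural. Let $k=2|\mathcal I|$. Choose $\eta>0$ and then $\lambda$ so that
$$4k\eta\le\min\{1,\,m/(8C_5)\},\qquad\lambda=\max\{\lambda_0,\,G^2/\eta\}.$$
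This $\lambda$ is structural, so it is independent of the anchor and of $T$.

**Step 2 (adapted weights).** Define
$$\phi_S^t=\Big(1+\frac{\eta(T-t)}{M_S^t}\Big)^{-1},\qquad k_S=2(|\mathcal I|-|S|+1),\qquad\alpha_S^t=\frac{(\phi_S^t)^{k_S}}{M_S^t},\qquad\chi_t^T=\sum_{S\ne\emptyset}\frac{(\phi_S^t)^2}{M_S^t}.$$
These are $\mathcal F_t$-measurable, and $\alpha_S^t\le\chi_t^T$.

Write $M=M_S^t$ and $M'=M_S^{t+1}$. Then $M'/M\le1+G^2/(2M^2)\le1+\eta/M$, and $\phi_S^{t+1}/\phi_S^t\le(M'/M)(1+\eta/M)$. Hence
$$\alpha_S^{t+1}\le(1+\eta/M)^{2k}\alpha_S^t\le(1+4k\eta/M)\,\alpha_S^t.$$
By (19), $4k\eta\,\Phi_S/M\le\frac m8\|e_S\|^2$. Lemma A.4 now gives
$$\mathbb E_t[\alpha_S^{t+1}\Phi_S^{t+1}]\le\alpha_S^t\Big[\Phi_S^t-\frac m8\|e_S^t\|^2+2C_1\Big(\|e_{S^c}^t\|^2+\frac1R+\mathbb E_tB_t\Big)\Big].\tag{20}$$

We also need two bounds that hold on every path:
$$\sum_{t<T}\chi_t^T\le C\quad\text{for each }T,\qquad\sum_{T>t}\chi_t^T\le C\quad\text{for each }t.\tag{21}$$
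With $u=T-t$, the term of $S$ equals $M_S^t/(M_S^t+\eta u)^2$. For fixed $t$, its sum over $u\ge1$ is at most $1/\eta$. This is the second bound.

For the first, put $\bar M=M_S^T\ge2G^2$. If $u\le\bar M$, then $(M_S^t)^2\ge\bar M^2-G^2\bar M\ge\bar M^2/4$, so these terms sum to at most $2$. The terms with $u>\bar M$ are at most $\bar M/(\eta u)^2$ and sum to at most $2/\eta^2$.

**Step 3 (absorbing the coupling).** Let $\Lambda=\max(1,16C_1/m)$ and
$$V_t=\sum_{S\ne\emptyset}\Lambda^{|S|}\alpha_S^t\Phi_S^t.$$
Summing (20) produces a coupling term $2C_1\Lambda^{|S|}\alpha_S\|e_J\|^2$ for each $S$ and each $J\notin S$. Put $S'=S\cup\{J\}$, so that $k_S=k_{S'}+2$. There are two cases.

If $M_J\le M_S$, then $M_{S'}=M_S$ and $\alpha_S\le\alpha_{S'}$. The coupling term is cancelled by the term $-\frac m8\Lambda^{|S'|}\alpha_{S'}\|e_J\|^2$ in the inequality for $S'$. The pair $(S',J)$ determines $S$, so no negative term is used twice.

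If $M_J>M_S$, then $M_{S'}=M_J$ and $\phi_S\le\phi_{S'}$. By (19), $\|e_J\|^2\le C\Phi_{S'}/M_{S'}$. Therefore
$$\alpha_S\|e_J\|^2\le C\,\frac{\phi_S^2}{M_S}\,\alpha_{S'}\Phi_{S'}\le C\chi_t^TV_t.$$

Together the two cases give
$$\mathbb E_tV_{t+1}\le(1+C\chi_t^T)V_t+C\chi_t^T\big(T^{-1/2}+\mathbb E_tB_t\big).\tag{22}$$

**Step 4 (closing the recursion).** Divide (22) by $\prod_{j=t_1}^t(1+C\chi_j^T)$. This product is $\mathcal F_t$-measurable, and by (21) it lies between $1$ and a constant. Telescoping gives
$$\mathbb E[V_T\mathbb 1_{\mathcal N_T}]\le C\,\mathbb E[V_{t_1}\mathbb 1_{\mathcal N_T}]+CT^{-1/2}+C\sum_{t=t_1}^{T-1}\mathbb E[\chi_t^TB_t].$$

At time $t_1$ we have $\phi_S\le C/\sqrt T$, so $V_{t_1}\le C/T$ by (19). At time $T$ we have $\phi_S=1$, and the singletons give $V_T\ge c\|e^T\|^2$. The complement of $\mathcal N_T$ has probability at most $CT^{-2}$. Since $\|x^T-x^\star\|\le\|e^T\|$, we obtain (4) with
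$$\beta_T=C\sum_{t=t_1}^{T-1}\mathbb E[\chi_t^TB_t].$$
The sum $\sum_T\beta_T$ is finite by (13) and the second bound in (21).

In case (b) no set is ever cold, so $\beta_T=0$. In case (a), Lemma A.5 shows that $B_t=0$ throughout $[t_1,T)$ with probability at least $1-CT^{-2}$. By (13), $\beta_T\le CT^{-2}$, which is absorbed into $K$. The almost sure rate follows from Lemma A.5 and the Borel–Cantelli lemma. ∎

## B Additional Material

Write $f_I(q)=\sum_\omega p_q(\omega)g_I(q,\omega)$ for the mean increment. Then $\langle f_I(q),q_I\rangle=0$ and $f_I(q^\star)\le0$. Replacing $F$ by $f$ does not change (A-mint).

### B.1 Proof of Theorem 5.1

The variable $g^\star_{I,a}$ has mean zero at $q^\star$ and is not identically zero. It therefore takes both signs, and $I$ is noisy. Define
$$b=\mathbf 1_a-\frac{q^\star_{I,a}}{\|q_I^\star\|^2}\,q_I^\star,\qquad\ell_t=\langle b,\theta_I^t\rangle,$$
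where $\mathbf 1_a$ is the unit vector of action $a$. Since $\langle b,q_I^\star\rangle=0$, we have $|\ell_T|\le C\sqrt T\|e^T\|$. Also $\langle b,g_I^\star(\omega)\rangle=g^\star_{I,a}(\omega)$.

Let $W=\lceil\varepsilon\sqrt T\rceil$ and $s=T-W$. The constants below do not depend on $\varepsilon$ until it is fixed.

*The noise over the last $W$ rounds.* Let $\xi_t$ be $g^\star_{I,a}(\omega_t)$ minus its mean given the past before the draw. That mean is $O(\bar e_t)$, because $p_q$ is Lipschitz. So (5) gives $\langle b,g_I^t\rangle=\xi_t+O(\bar e_t)$.

The $\xi_t$ are bounded martingale differences. Their conditional variances are at least $c$, because every sample has probability at least $p_0$. Thus $\Xi=\sum_{t=s}^{T-1}\xi_t$ satisfies $\mathbb E_s\Xi^2\ge cW$, and $\mathbb E_s\Xi^4\le CW^2$ by Azuma's inequality. Hölder's inequality then gives
$$\mathbb E_s\Xi_+=\mathbb E_s\Xi_-=\tfrac12\mathbb E_s|\Xi|\ge c\sqrt W.$$

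*Clipping.* Put $E=C\sum_{t=s}^{T-1}\bar e_t$. If $q^\star_{I,a}=0$, then $\ell_t=\theta^t_{I,a}\ge0$, and clipping can only increase it. Hence $\ell_T\ge\Xi_+-E$.

If $q^\star_{I,a}>0$, then $b$ vanishes off the support of $q_I^\star$. A coordinate in that support can be clipped only when it is below $G$. On $\mathcal N_T$ this forces $\|e^t\|\ge c$, so the clipped amount is $O(\bar e_t)$. Hence $|\ell_T|\ge|\ell_s+\Xi|-E$. According to the sign of $\ell_s$, this is at least $\Xi_+-E$ or $\Xi_--E$.

In both cases, since $\mathcal N_T\in\mathcal F_s$,
$$\mathbb E|\ell_T|\ge c\sqrt W\Pr(\mathcal N_T)-\mathbb EE.$$

*The drift.* By Cauchy–Schwarz and (4),
$$\mathbb EE\le C\sqrt W\Big(\sum_{t=s}^T\mathbb E\|e^t\|^2\Big)^{1/2}\le C\sqrt W\,(\varepsilon+o(1))^{1/2},$$
because the tails of $\sum_t\beta_t$ vanish. For a small fixed $\varepsilon$ we obtain $\mathbb E|\ell_T|\ge cT^{1/4}$. Therefore $\mathbb E\|e^T\|\ge cT^{-1/4}$, and Jensen's inequality completes the proof. ∎

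### B.2 Proof of Theorem 5.2

**Step 1 (error bound).** Let $\rho(q)=\max_{I,a}f_{I,a}(q)\ge0$. We claim that
$$\|q-q^\star\|\le C\rho(q).\tag{23}$$
By (A-mint), $\|q-q^\star\|^2\le C\rho(q)$. So it suffices to treat $q$ in a small neighborhood of $q^\star$. There $q_{I,a}\ge c$ on the support of $q^\star$, and strict complementarity gives $f_{I,a}(q)\le-c$ off it.

From $\langle f_I(q),q_I\rangle=0$ and $f_{I,a}(q)\le\rho$ we get $q_{I,a}|f_{I,a}(q)|\le\rho$. Thus $|f_{I,a}(q)|\le C\rho$ on the support, and $q_{I,a}\le C\rho$ off it.

At each set, move the off-support mass onto the support, and call the result $q'$. Then $\|q'-q\|\le C\rho$, and $|f_{I,a}(q')|\le C\rho$ on the support. Now (A-mint) gives $m\|q'-q^\star\|^2\le C\rho\|q'-q^\star\|$, which proves (23).

**Step 2 (plain average).** Let $W=T-s$, let $\bar q$ be the average of $q^t$ over the window, and put $H=1+\sum_{t\le T}\|e^t\|^2$. Lemma A.3 gives $\mathbb EH^2\le CT$.

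The average of $q^{t,I}$ differs from $\bar q$ by $O(1/W)$, since the difference telescopes. Expanding $f_I$ to first order at $q^\star$, and using Jensen's inequality for the remainder at $\bar q$, gives
$$f_I(\bar q)=\frac1W\sum_{t=s}^{T-1}f_I(q^{t,I})+O(H/W).$$

Each coordinate of $\sum_{t=s}^{T-1}g_I^t$ is at most $N_I^T\le C\sqrt T$, because clipping only increases $\theta_I$. The martingale $\sum_{t=s}^{T-1}(f_I(q^{t,I})-g_I^t)$ has second moment at most $CW$. Since $W\ge cT$, it follows that $\mathbb E\rho(\bar q)^2\le C/T$. Apply (23).

**Step 3 (average over visits).** Let $o_t$ indicate a visit to $I$ in round $t$. The visit probability $p_I$ is Lipschitz, so, summing over the window,
$$\sum_to_te_I^t=p_I(q^\star)W(\bar q_I-q_I^\star)+\sum_t\big(o_t-p_I(q^{t,I})\big)e_I^t+O(H).$$
Each term has second moment $O(T)$, the middle one because it is a martingale with bounded increments. By Azuma's inequality, $\sum_to_t\ge p_0W/2$ except with probability $e^{-cW}$. Dividing gives the claim. ∎

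Strict complementarity cannot simply be dropped. If the action in Theorem 5.1 has $q^\star_{I,a}=0$, then §B.1 shows $\mathbb Eq^t_{I,a}\ge ct^{-1/4}$ for all large $t$. The plain average then has squared bias at least $cT^{-1/2}$.

### B.3 Proof of Proposition 5.3

With probability $1/101$, chance moves to a node $h_0$ of player 2. Otherwise player 1 chooses between Out, which pays player 1 the amount $0.505$, and In, which leads to a node $h_1$. Player 2 cannot distinguish $h_0$ from $h_1$. Action R pays zero. Action L pays player 2 the amount $1.3$ at $h_0$ and $0.5$ at $h_1$.

Let $p$ and $y$ be the executed probabilities of In and L. Conditional on a visit, the advantage of In is $-0.5y-0.505$, and the advantage of L is $(1.3+50p)/(1+100p)$. With $\mu=1$ and the uniform anchor, the fixed-point conditions are
$$p=\Pi\big(0.2475-y/4\big),\qquad y=\Pi\Big(\frac12+\frac{1.3+50p}{2(1+100p)}\Big),$$
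where $\Pi$ is the projection onto $[0.005,0.995]$. Substitution shows that $(p,y)=(0.04,\,0.83)$, $(0.01,\,0.95)$ and $(0.005,\,0.995)$ all satisfy them. ∎
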